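# Recalibrated Principal Component Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated Principal Component Regression (CPCR) fits principal component regression on one half of a sample and corrects the fit by a centered ridge step on the other half. We ask whether these two steps can be repeated until they agree. Without splitting they always can. With splitting there is a sharp threshold.

For Gaussian data in the proportional regime, with the principal subspace known, repetition converges when the number of retained components is below an explicit critical rank. Above that rank it diverges exponentially, and no ridge penalty or damping prevents this. The critical rank depends only on the sample size and the discarded eigenvalues, and it can be estimated without labels. Below the threshold we find the exact risk of the limit, which can beat optimally tuned CPCR by an arbitrarily large factor. Above it, even the exact fixed point has diverging risk. Computing the components from the sample itself restores convergence for large penalties.

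## 1 INTRODUCTION

This paper concerns linear regression with more features than samples. Principal component regression (PCR) controls variance in this regime by keeping $r$ leading directions, at the price of losing the signal in all the others. Wu et al. (2026) introduced CPCR to recover part of that signal. They fit PCR on one half of the data and use the result as the center of a ridge regression on the other half. They then exchange the halves and average.

CPCR stops after one round, although its two steps are then out of agreement. The PCR step treated the discarded signal as noise, and the calibration step has since estimated some of it. It is natural to subtract this estimate, refit PCR, and calibrate again. We call this *recalibration*.

On a single sample such refitting is harmless, because both steps decrease the same sum of squares. After splitting, they decrease different sums of squares. Each step receives the estimation error of the other as extra noise and sends it back with some amplification.

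Does recalibration converge? If it does, is the limit better than CPCR? We answer both questions for least squares with a known principal subspace, the setting of the theory of Wu et al. We take Gaussian data and allow $r$ to be proportional to the sample size. Our contributions are:

1. We identify a critical rank $r^*$ that separates convergence from exponential divergence. The ridge penalty and the retained eigenvalues enter every round, but neither affects $r^*$.
2. We compute the exact risk of the limit. It blows up at $r^*$ and, unlike the double descent curve, does not come down again.
3. We show that sample principal components behave differently from the true ones. With them, recalibration converges for large penalties and recovers the full-sample PCR coefficients exactly.

### 1.1 Related Works

**PCR and sample splitting.** The closest work is Wu et al. (2026), whose risk formula covers one round with a negligible fraction of components retained. Green and Romanov (2024) give exact asymptotics for PCR. Dobriban and Sheng (2020) study averages of ridge fits, and Jiang et al. (2025) compute the covariance created by cross-fitting a treatment effect estimator. These estimators make one pass over the folds, so stability is not an issue.

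**Repeated fitting.** Backfitting (Buja et al., 1989) and boosting (Bühlmann and Yu, 2003) refit residuals on a common sample. Kim et al. (2026) give matching risk bounds for iterated ridge regression, and Lecoiu et al. (2026) analyze repeated self-distillation. Both of those procedures are spectral filters of one symmetric matrix. Karpel and Soudry (2026) study centered ridge steps along a sequence of tasks. Recalibration returns to the same two folds in different roles, and its iteration matrix is not symmetric.

**Non-Hermitian random matrices.** It is known that a Frobenius norm marks the spectral boundary of a matrix perturbed by independent noise. Ahmadian et al. (2015) derive such a criterion diagrammatically, and Haagerup and Larsen (2000) and Bordenave and Capitaine (2016) prove versions of it. We prove the form we need using Bandeira et al. (2023), the second-moment idea of Bordenave et al. (2022), and the negative second moment identity of Tao and Vu (2010). The new steps are the reduction of recalibration to this criterion and the inequality in Lemma 2, which removes the penalty and the retained eigenvalues from it.

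## 2 PROBLEM FORMULATION

Let $X\in\mathbb R^{p\times n}$ contain one sample per column, and let $y=X^\top\gamma^*+\epsilon$. The population covariance is
$$\Sigma=U\Sigma_sU^\top+V\Sigma_cV^\top .$$
Here $[U\ V]$ is orthogonal, $U$ has $r$ columns, and $V$ has $q=p-r$ columns. The matrices $\Sigma_s$ and $\Sigma_c=\operatorname{diag}(\mu_1,\dots,\mu_q)$ are diagonal.

Split the sample into halves $(X_1,y_1)$ and $(X_2,y_2)$ of size $m=n/2$, with $r<m<q$. Write
$$A_k=X_k^\top U,\qquad B_k=X_k^\top V,\qquad K=B_2B_2^\top .$$
Thus $A_k$ holds the retained features of half $k$, and $B_k$ holds the discarded ones.

**Definition 1.** Let $\tau_0>0$ be the unique number for which $h_j=\mu_j\tau_0/(1+\mu_j\tau_0)$ satisfies $\sum_{j=1}^qh_j=m$. The *critical rank* is
$$r^*=\sum_{j=1}^q h_j(1-h_j).$$

Minimum-norm interpolation of $m$ samples with the discarded features recovers, on average, about a fraction $h_j$ of coefficient $j$. So $r^*$ counts the discarded directions that are only partly learned.

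## 3 METHOD

Start from $\gamma_0=0$ and write $\beta_t=V^\top\gamma_t$. Round $t\ge1$ consists of Steps 1 and 2.

**Step 1: PCR on the residuals.** Add to $\gamma_{t-1}$ the PCR fit of its residuals on the first half. This gives
$$\gamma_t^{\mathtt{init}}=U\zeta_t+V\beta_{t-1},\qquad \zeta_t=A_1^+(y_1-B_1\beta_{t-1}).$$

**Step 2: calibration.** On the second half, compute
$$\gamma_t=\arg\min_\gamma\ \|y_2-X_2^\top\gamma\|^2+\lambda\|\gamma-\gamma_t^{\mathtt{init}}\|^2 .$$

**Step 3: exchange and averaging.** Run a second sequence $\gamma_t'$ with the halves exchanged, and report $(\gamma_t+\gamma_t')/2$.

For $t=1$ this is CPCR. When the limit exists, we call it $\hat\gamma^{\mathtt{RCPCR}}$. *Damping* by $s\in(0,1]$ means moving only a fraction $s$ of the way from $\gamma_{t-1}$ to the output of Step 2.

Put $J=A_2A_2^\top+\lambda I$. Step 2 returns $\gamma_t=\gamma_t^{\mathtt{init}}+X_2\alpha_t$, where
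$$\alpha_t=(K+J)^{-1}(y_2-A_2\zeta_t-B_2\beta_{t-1}).$$
Hence $\beta_t=\beta_{t-1}+B_2^\top\alpha_t$, and subtracting consecutive rounds gives
$$\alpha_{t+1}=T\alpha_t,\qquad T=(K+J)^{-1}\big(J+A_2A_1^+B_1B_2^\top\big).\tag{1}$$
If the sequence converges, its limit $\gamma_\infty=U\zeta+V\beta$ solves
$$\zeta=A_1^+(y_1-B_1\beta),\qquad \beta=B_2^+(y_2-A_2\zeta).\tag{2}$$

For comparison, suppose both steps use the whole sample, and let $A=X^\top U$. Each round then multiplies the residual vector by $\lambda(X^\top X+\lambda I)^{-1}(I-AA^+)$. This is a strict contraction whenever $X$ has rank $n$. Any divergence below is therefore caused by the split.

## 4 ANALYSIS OF THE RECALIBRATED ESTIMATOR

### 4.1 Convergence and Risk

**Data generation process.** The columns of $X$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,\sigma^2I)$ is independent of them, with $\sigma>0$ fixed. The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and $\gamma^*$ is deterministic with bounded norm. As $n\to\infty$,
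$$p/n\to c\in(1,\infty),\qquad r/m\to\rho\in[0,1),\qquad r^*/m\to\rho^* .$$
These conditions force $0<\rho^*<1$. The penalty $\lambda=\lambda_n>0$ is any deterministic sequence. "With high probability" means with probability tending to one. Limits in $t$ are taken at fixed $n$.

**Risk.** The out-of-sample risk is $\mathcal R(\hat\gamma)=\|\Sigma^{1/2}(\hat\gamma-\gamma^*)\|^2$. With $\beta^*=V^\top\gamma^*$, define
$$b(\tau)=\sum_{j=1}^q\frac{\mu_j\beta_j^{*2}}{(1+\mu_j\tau)^2}.$$
This function decreases from $b(0)$, the truncation bias of PCR.

**Theorem 1 (Sharp threshold).**

*(a) If $\rho<\rho^*$, then with high probability $\gamma_t$ converges geometrically to the unique solution of (2).*

*(b) If $\rho>\rho^*$, then with high probability $\|\gamma_t\|\to\infty$ exponentially in $t$, for every damping factor $s\in(0,1]$.*

*(c) The statistic $\hat r^*=(\operatorname{tr}K^{-1})^2/\operatorname{tr}(K^{-2})$ satisfies $\hat r^*/r^*\to1$ in probability.*

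By symmetry, the same statements hold for $\gamma_t'$.

**Theorem 2 (Exact risk).**

*(a) If $\rho<\rho^*$, then*
$$\mathcal R(\hat\gamma^{\mathtt{RCPCR}})=b(\tau_0)+\frac{\sigma^2+b(\tau_0)}{2}\Big(\frac1{\rho^*-\rho}-1\Big)+o_P(1).\tag{3}$$

*(b) If $\rho>\rho^*$, then (2) still has a unique solution almost surely, but $\mathcal R(U\zeta+V\beta)\to\infty$ in probability.*

*(c) One round satisfies $\mathcal R(\hat\gamma^{\mathtt{CPCR}})\ge b(\tau_\lambda)-o_P(1)$, where $\tau_\lambda<\tau_0$ is the positive solution of*
$$\operatorname{tr}\big[\tau\Sigma(I+\tau\Sigma)^{-1}\big]+\lambda\tau=m .$$

Several experiments of Wu et al. replace $U$ by sample principal components. The next result covers that choice and needs no distributional assumption.

**Theorem 3 (Sample components).** *Let $X$ have rank $n$. Replace $U$ by $r$ leading left singular vectors of $X$, and $V$ by an orthonormal complement. Take any split for which $A_1$ has rank $r$. For all sufficiently large $\lambda$, the sequence $\gamma_t$ converges, and $\zeta_t$ converges to the PCR coefficients of the full sample.*

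The proofs are in the Supplementary Materials.

### 4.2 Implications of the Analysis

**A product of two variances.** Put $d=1-\rho^*=\lim m^{-1}\sum_jh_j^2$. The condition $\rho<\rho^*$ is equivalent to
$$g:=\frac{\rho}{1-\rho}\cdot\frac{d}{1-d}<1.\tag{4}$$
The first factor is the variance of the PCR step per unit of noise. The second is the corresponding variance of ridgeless regression on the discarded features. Repeated calibration gradually undoes the penalty, which is why the ridgeless variance appears.

**Dependence on the spectrum.** For $\Sigma_c=I$, the condition reads
$$\frac rm+\frac m{p-r}<1 .$$
At $p/n=1.2$, divergence begins at about $r=0.24n$, however strong the retained eigenvalues are. As $p/n\downarrow1$, the threshold for $r/n$ falls to $(3-\sqrt5)/4$.

It can be much lower for other spectra. If $m$ discarded eigenvalues equal $\theta$ and the rest equal one, then $\tau_0\asymp\theta^{-1/2}$ and $\rho^*\to0$ as $\theta\to\infty$. In every case, comparing $r$ with $\hat r^*$ predicts the outcome before any label is seen.

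**Recalibration can beat every choice of penalty.** Fix $0<\eta<1/2$. Take $\rho=1/2-\eta$ and $\Sigma_s=2\theta I$. Let $\Sigma_c$ have $m/2$ eigenvalues equal to $\theta$ and $\theta m$ eigenvalues equal to $1/\theta$. Let $\beta^*$ be a unit vector in the $\theta$-eigenspace, and set $\sigma^2=b(\tau_0)$.

As $\theta\to\infty$, the defining equations give $\tau_0\to1/2$, $\rho^*\to1/2$ and $\sup_\lambda\tau_\lambda\to\eta$. By Theorem 2, the limiting risk of recalibration is asymptotic to $4/(\theta\eta)$. That of CPCR is at least $(1-o(1))/(\theta\eta^2)$ for every $\lambda$. The ratio is asymptotically at least $1/(4\eta)$, which can be arbitrarily large.

**Recalibration can also hurt.** With the other parameters fixed, (3) diverges as the gap $\rho^*-\rho$ closes, while the risk of one round stays bounded. Theorem 2(b) shows that solving (2) directly does not help beyond the threshold.

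At $\rho=0$, (3) agrees with the $\lambda\to0$ limit of the formula of Wu et al., after averaging over their prior rescaled to bounded norm. The feedback between the halves vanishes in their regime.

## 5 DISCUSSION AND CONCLUSION

Sample splitting turns the two steps of CPCR into a feedback loop. The product (4) decides whether that loop converges and whether its fixed point has finite risk.

Theorems 1 and 2 assume Gaussian data, squared loss and the true subspace, and they leave the boundary $\rho=\rho^*$ open. Theorem 3 requires a large penalty, whose size depends on the data. Averaging the two sequences after every round gives a different recursion, which we have not analyzed. The examples above evaluate the formulas; no simulations were run.

---

# Supplementary Materials

Section A states the published results we use, Section B proves five lemmas, and Section C proves the theorems. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is a constant independent of $n$ and $\lambda$.

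## A RANDOM MATRIX THEORY

**Fact 1** (Davidson and Szarek, 2001). For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**Fact 2** (Rubio and Mestre, 2011; Hastie et al., 2022). Let $B$ have $m$ independent $N(0,\Sigma_0)$ rows of dimension between $(1+1/C)m$ and $Cm$, with the spectrum of $\Sigma_0$ in $[1/C,C]$. For $\lambda\ge0$, let $\tau>0$ solve $\operatorname{tr}[\tau\Sigma_0(I+\tau\Sigma_0)^{-1}]+\lambda\tau=m$. For bounded deterministic vectors $a,a'$,
$$a^\top\big[I-B^\top(BB^\top+\lambda I)^{-1}B\big]a'=a^\top(I+\tau\Sigma_0)^{-1}a'+o_P(1).\tag{5}$$
This is usually stated for fixed $\lambda/m>0$. Other sequences follow by continuity, since the spectrum of $BB^\top$ is of order $m$. In our notation, the ridgeless variance and bias formulas are
$$\|\Sigma_c^{1/2}B_2^+\|_F^2=\frac d{1-d}+o_P(1),\qquad \|\Sigma_c^{1/2}(I-B_2^+B_2)\beta^*\|^2=\frac{b(\tau_0)}{1-d}+o_P(1).\tag{6}$$

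**Fact 3** (Bandeira et al., 2023, Theorem 2.10). Let $Y=Y_0+\sum_ig_iY_i$, with deterministic Hermitian $N\times N$ coefficients and independent real standard Gaussians $g_i$. Let $Y_{\rm free}=Y_0\otimes1+\sum_iY_i\otimes s_i$, with free standard semicirculars $s_i$. Put
$$\sigma_Y^2=\Big\|\sum_{i\ge1}Y_i^2\Big\|,\qquad v_Y^2=\sup_{\|M\|_F\le1}\sum_{i\ge1}|\operatorname{tr}Y_iM|^2 .$$
With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within $C\{(\sigma_Yv_Y)^{1/2}(\log N)^{3/4}+v_Yt\}$ of the spectrum of $Y_{\rm free}$.

**Fact 4** (Dozier and Silverstein, 2007). Let $G$ be $r\times r$ standard Gaussian. Let $P$ be deterministic, with the spectral distribution of $PP^\top/r$ converging to $\pi$. For $\eta>0$, the normalized trace of $((P-G)(P-G)^\top/r+\eta I)^{-1}$ converges in probability to a number $\psi=\psi(\eta)>0$ satisfying
$$\frac{\psi}{1+\psi}=\int\frac{d\pi(x)}{x+\eta(1+\psi)^2}.$$

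## B ADDITIONAL LEMMAS

Write $A_k=Z_k\Sigma_s^{1/2}$ and $B_k=W_k\Sigma_c^{1/2}$, where $Z_1,Z_2,W_1,W_2$ are independent standard Gaussian matrices. Then
$$G=(Z_1^\top Z_1)^{-1/2}Z_1^\top W_1$$
is an $r\times q$ standard Gaussian matrix independent of $(Z_1,Z_2,W_2)$.

We have $r/m\to\rho<1$ and $q/m\to2c-\rho>1$. By Fact 1, with high probability $\|G\|\le C\sqrt m$, and all singular values of $Z_k$, of $W_k$, and of $W_2$ with any one column deleted are of order $\sqrt m$. We use these bounds without further comment.

To treat all penalties together, set
$$z=1+\frac{\omega}{1+\lambda/m},\qquad H=\frac{K+J}{1+\lambda/m},$$
$$D(\omega)=\Sigma_c^{1/2}B_2^\top(K+\omega H)^{-1}Z_2(Z_1^\top Z_1)^{-1/2}.$$
The function $D$ is independent of $G$. Let $\Omega=\{\omega\in\mathbb C:|z|\ge1\}$, which contains the closed right half-plane.

**Lemma 1 (Reduction).** *There is a constant $R$ such that, with high probability:*

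*(i) On $\Omega$, $\|D(\omega)\|\le C/\sqrt m$ and $\|D(\omega)-D(\omega')\|\le C|\omega-\omega'|/\sqrt m$.*

*(ii) For $\omega\in\Omega$, $z$ is an eigenvalue of $T$ if and only if $\det(I-GD(\omega))=0$.*

*(iii) On $|\omega|\ge R$, $D$ is analytic, $\|GD\|\le1/2$ and $\|D\|_F^2\le1/2$. Moreover $D(\infty)=0$.*

*Proof.* For $\omega\in\Omega$ put $w=1-1/z$, so that $\operatorname{Re}w\ge0$ and $|w|\le2$. Then
$$K+\omega H=z(K+wJ).\tag{7}$$
The Hermitian part of $K+wJ$ dominates $K$, so $\|(K+\omega H)^{-1}\|\le C/m$. This and the resolvent identity give (i).

By (1),
$$(K+J)(zI-T)=K+\omega H-Z_2(Z_1^\top Z_1)^{-1/2}G\,\Sigma_c^{1/2}B_2^\top .$$
Now (ii) follows from $\det(I-MN)=\det(I-NM)$.

All eigenvalues of $H$ are of order $m$. Hence $\|D(\omega)\|\le C/(|\omega|\sqrt m)$ for large $|\omega|$, which gives (iii). ∎

**Lemma 2 (Loop gain).** *We have $\|D(0)\|_F^2\to g$ and $\hat r^*/m\to\rho^*$ in probability. If $\rho<\rho^*$, then every bounded deterministic sequence $\omega_n\in\Omega$ satisfies*
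$$\|D(\omega_n)\|_F^2\le g+o_P(1).$$

*Proof.* Let $\xi_j$ be the columns of $[Z_2\ W_2]$, indexed by $\mathcal U$ for $Z_2$ and by $\mathcal V$ for $W_2$. Put $a_j=w(\Sigma_s)_{jj}$ on $\mathcal U$ and $a_j=\mu_j$ on $\mathcal V$. Define
$$Q=(K+wJ)^{-1}=\Big(\sum_ja_j\xi_j\xi_j^\top+w\lambda I\Big)^{-1},\qquad \tau=\operatorname{tr}Q,\qquad \nu=m\operatorname{tr}Q^*Q,$$
$$\tilde h_j=\frac{a_j\tau}{1+a_j\tau},\qquad d_{\mathcal U}=\frac1m\sum_{\mathcal U}|\tilde h_j|^2,\qquad d_{\mathcal V}=\frac1m\sum_{\mathcal V}|\tilde h_j|^2 .$$

*Positivity.* Let $S\succeq K$ be the Hermitian part of $Q^{-1}$, so that $\operatorname{Re}\tau=\operatorname{tr}Q^*SQ$. Since $|w|\lambda\le|\omega|m$, all singular values of $Q$ are of order $1/m$. Hence $\nu$ and $|\tau|$ are of order one.

Cauchy–Schwarz gives $|\tau|^2\le\operatorname{tr}S^{-1}\cdot\operatorname{tr}Q^*SQ$, and therefore
$$\operatorname{Re}(1/\tau)\ge1/\operatorname{tr}K^{-1}.\tag{8}$$
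For $w\ne0$, the matrix $wQ=(K/w+J)^{-1}$ has positive semidefinite Hermitian part. Thus $\operatorname{Re}(a_j\tau)\ge0$ for every $j$, which implies
$$|1+a_j\tau|\ge1,\qquad |1-\tilde h_j|^2\le1-|\tilde h_j|^2.\tag{9}$$

*Deleting one column.* Let $Q_j$ be $Q$ with column $j$ omitted, and let $\Psi=\sum_{\mathcal V}\mu_i^2\xi_i\xi_i^\top$. The matrices $Q_j$, $mQ_j^*Q_j$ and, for $j\in\mathcal U$, $Q_j^*\Psi Q_j$ are independent of $\xi_j$ and have norm $O(1/m)$. Since $Q-Q_j$ has rank at most one, replacing $Q_j$ by $Q$ changes their traces by $O(1/m)$.

We also have $Q\xi_j=Q_j\xi_j/(1+a_j\xi_j^\top Q_j\xi_j)$. The Hanson–Wright inequality, a union bound and (9) now give, uniformly in $j$,
$$a_j\xi_j^\top Q\xi_j=\tilde h_j+o_P(1),\qquad m\|Q\xi_j\|^2=\nu|1-\tilde h_j|^2+o_P(1),$$
$$\xi_j^\top Q^*\Psi Q\xi_j=|1-\tilde h_j|^2\operatorname{tr}Q^*\Psi Q+o_P(1)\qquad(j\in\mathcal U).$$

Expanding $m=\operatorname{tr}QQ^{-1}$ and $\bar\tau=\operatorname{tr}Q^*QQ^{-1}$ yields
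$$m=\sum_j\tilde h_j+w\lambda\tau+o_P(m),\qquad \bar\tau=\frac\nu m\Big(\sum_ja_j|1-\tilde h_j|^2+w\lambda\Big)+o_P(1).\tag{10}$$
Multiply the second equation by $\tau$, use $a_j\tau|1-\tilde h_j|^2=\tilde h_j-|\tilde h_j|^2$, and substitute the first. This gives
$$|\tau|^2/\nu=1-d_{\mathcal U}-d_{\mathcal V}+o_P(1).\tag{11}$$
In particular, the right side is bounded away from zero.

Since $Q$ is complex symmetric,
$$\operatorname{tr}Q^*\Psi Q=\sum_{\mathcal V}\mu_i^2\|Q\xi_i\|^2=\nu d_{\mathcal V}/|\tau|^2+o_P(1).$$
For a fixed real unit vector $e$, the variable $e^\top(Z_1^\top Z_1)^{-1}e$ has the law of $1/\chi^2_{m-r+1}$. Diagonalizing $\operatorname{Re}M$ therefore shows that
$$\operatorname{tr}M(Z_1^\top Z_1)^{-1}=\operatorname{tr}M/(m-r)+o_P(1)$$
for every Hermitian $M$ of bounded norm independent of $Z_1$. Taking $M=Z_2^\top Q^*\Psi QZ_2$ and using (7) and (11), we obtain
$$\|D(\omega)\|_F^2=\frac{\sum_{\mathcal U}|1-\tilde h_j|^2}{|z|^2(m-r)}\cdot\frac{d_{\mathcal V}}{1-d_{\mathcal U}-d_{\mathcal V}}+o_P(1).\tag{12}$$

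*The case $\omega=0$.* Here $\tilde h_j=0$ on $\mathcal U$ and $\tau=\operatorname{tr}K^{-1}$. The first equation of (10) and Definition 1 give $\tau=\tau_0+o_P(1)$, so $d_{\mathcal V}\to d$. Equations (11) and (12) are then the first two claims.

*The general case.* On $\mathcal V$ we have $|\tilde h_j|=\mu_j/|\mu_j+1/\tau|$. By (8) and the preceding paragraph, $d_{\mathcal V}\le d+o_P(1)$. By (9) and (12),
$$\|D(\omega)\|_F^2\le\frac{d_{\mathcal V}}{1-r/m}\cdot\frac{r/m-d_{\mathcal U}}{1-d_{\mathcal V}-d_{\mathcal U}}+o_P(1).$$
If $\rho<\rho^*=1-d$, then $r/m<1-d_{\mathcal V}$ with high probability. The last fraction is then largest at $d_{\mathcal U}=0$, and the bound is at most $g+o_P(1)$. ∎

In the next two lemmas $D$ is deterministic. We will apply them conditionally on $(Z_1,Z_2,W_2)$.

**Lemma 3 (Small gain).** *Let $D\in\mathbb C^{q\times r}$ satisfy $\|D\|\le C/\sqrt m$ and $\|D\|_F^2\le g_0<1$. There is a constant $c_0>0$, uniform over such $D$, for which $\sigma_{\min}(I-GD)\ge c_0$ with high probability.*

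*Proof.* Apply Fact 3 to the Hermitian dilation of $I-\sum_{ij}G_{ij}E_{ij}D$, where the $E_{ij}$ are matrix units. Here $\sigma_Y^2=\max(\|D\|_F^2,r\|D\|^2)\le C$ and $v_Y\le2\|D\|$. With $t=m^{1/4}$, the error in Fact 3 tends to zero. It therefore suffices to bound the inverse of the free model.

Realize the semicirculars as $\ell_{ij}+\ell_{ij}^*$, with creation operators satisfying $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. The free model is $I-L_+-L_-$, where
$$L_+=\sum E_{ij}D\otimes\ell_{ij},\qquad L_-=\sum E_{ij}D\otimes\ell_{ij}^* .$$
Direct multiplication gives
$$L_-L_+=D^\top D\otimes1,\qquad L_-L_-^*=\|D\|_F^2I,\qquad L_+^*(M\otimes1)L_+=(\operatorname{tr}M)D^*D\otimes1 .$$
Hence $\|L_-\|^2\le g_0$ and $\|L_+^k\|^2\le r\|D\|^2g_0^{k-1}$. Both $I-L_\pm$ have uniformly bounded inverses by their Neumann series. Finally,
$$I-L_+-L_-=(I-L_-)(I-L_+)-L_-L_+,$$
and the last term has norm $O(1/m)$. ∎

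Let $\delta_1,\dots,\delta_r$ be the singular values of $D$. Expand $\det(I-GD)$ by Cauchy–Binet. Distinct minors of $G$ are uncorrelated, and a minor of order $k$ has second moment $k!$. Thus
$$\mathbb E|\det(I-GD)|^2=\sum_{k=0}^rk!\,e_k(\delta_1^2,\dots,\delta_r^2)\le\sum_{k=0}^r\|D\|_F^{2k},\tag{13}$$
where $e_k$ is the elementary symmetric polynomial.

**Lemma 4 (Large gain).** *Let $r\to\infty$. Suppose $D$ is real, every $\delta_j$ is of order $r^{-1/2}$, and $\|D\|_F^2\ge g_0>1$. Then there is a constant $c_1>0$ such that $\log|\det(I-GD)|\ge c_1r$ with high probability. Moreover, $r^{-1}\|(I-GD)^{-1}\|_F^2\to\infty$ in probability.*

*Proof.* By orthogonal invariance we may study $M=I-G'\Delta$, where $G'$ is $r\times r$ standard Gaussian and $\Delta=\operatorname{diag}(\delta_j)$. We have $k!\,e_k\ge(g_0-k\max_j\delta_j^2)^k$ when the base is positive. Taking $k$ to be a small multiple of $r$ in (13) gives $\mathbb E(\det M)^2\ge e^{3c_1r}$ for some $c_1>0$.

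Put $\eta=r^{-1/2}$ and $\Phi=\log\det(M^\top M+\eta I)$. As a function of $G'$, $\Phi$ is Lipschitz with constant $\sqrt{r/\eta}\,\|\Delta\|\le Cr^{1/4}$. Gaussian concentration gives
$$e^{3c_1r}\le\mathbb Ee^\Phi\le e^{\mathbb E\Phi+C\sqrt r},\qquad \Phi=\mathbb E\Phi+O_P(r^{1/4}).$$
So $\Phi\ge3c_1r-o_P(r)$.

To remove $\eta$, let $M_k$ be $M$ without its last $k$ columns. Then $\|M_k^+\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. The squared distance for column $j$ stochastically dominates $\delta_j^2\chi^2_{k+1}$.

For $k\ge2$, this gives $\mathbb E\|M_k^+\|_F^2\le Cr^2/(k-1)$. For $k=0$, a union bound gives $\|M^{-1}\|_F^2\le r^5$ with high probability. Take $k=\lceil r^{3/4}\rceil$. By interlacing of singular values,
$$\Phi-2\log|\det M|\le\eta\|M_k^+\|_F^2+k\log(1+r^5)=o_P(r).$$
This proves the first claim.

For the second claim, apply Fact 4 to $P=\Delta^{-1}$ along any subsequence on which the spectral distribution converges. Then $\int x^{-1}d\pi\ge g_0>1$. If $\psi(\eta)$ stayed bounded as $\eta\downarrow0$, the right side of its equation would eventually exceed one, which is impossible. So $\psi(\eta)\uparrow\infty$. Since $M=(P-G')\Delta$, we have $r^{-1}\|M^{-1}\|_F^2\ge\psi(\eta)/C-o_P(1)$ for every fixed $\eta>0$. ∎

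The last lemma is a simple case of the conditioning argument used for message passing (Rangan et al., 2019).

**Lemma 5 (Forward multiplication).** *Let $O$ be Haar distributed on the orthogonal group of $\mathbb R^r$, with $r\to\infty$. Fix $k$. Let $x_1,\dots,x_k$ be bounded vectors such that $x_j$ is a function of $Ox_1,\dots,Ox_{j-1}$. For a deterministic vector $a$ and matrix $M$ of bounded norm,*
$$a^\top Ox_j=o_P(1),\qquad (Ox_i)^\top M(Ox_j)=\frac{\operatorname{tr}M}{r}\,x_i^\top x_j+o_P(1).$$

*Proof.* Orthonormalize the $x_j$ in order to get $f_1,\dots,f_k$, inserting a new unit vector whenever $x_j$ adds no new direction. Given $Of_1,\dots,Of_{j-1}$, the vector $Of_j$ is uniform on the unit sphere orthogonal to them. Hence $\Theta=[Of_1\cdots Of_k]$ is a uniformly random frame.

Such a frame satisfies $\Theta^\top a=o_P(1)$ and $\Theta^\top M\Theta=(\operatorname{tr}M/r)I+o_P(1)$. Expanding the $x_j$ in the $f_j$ finishes the proof. ∎

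## C MAIN THEOREMS

### C.1 Proof of Theorem 1

Part (c) is contained in Lemma 2.

**(a)** Fix $g_0\in(g,1)$ and take $c_0\le1$ from Lemma 3. By Lemma 1(i), the set $\Omega\cap\{|\omega|\le R\}$ has a deterministic net of bounded size that approximates $GD(\omega)$ to within $c_0/2$. Apply Lemmas 2 and 3 at the net points, and Lemma 1(iii) for $|\omega|\ge R$. With high probability,
$$\inf_{\omega\in\Omega}\sigma_{\min}(I-GD(\omega))\ge c_0/2.\tag{14}$$
By Lemma 1(ii), $T$ has spectral radius less than one. So $\alpha_t\to0$ geometrically, and $\gamma_t$ converges to a solution of (2). The solution is unique because $A_1^+B_1B_2^+A_2$ is similar to $GD(0)$.

**(b)** Now $g>1$ and $r\asymp m$. By Lemmas 1(i) and 2, we can fix a small real $\omega_0>0$ such that $\|D(\omega_0)\|_F^2\ge(1+g)/2$ with high probability. The matrix $D(\omega_0)$ is a product of real injective maps with bounded condition numbers, so its singular values are all of order $m^{-1/2}$. Define
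$$\varphi(\omega)=r^{-1}\log|\det(I-GD(\omega))|,\qquad \mathbb H=\{\operatorname{Re}\omega>\omega_0/2\}.$$
With high probability, $\varphi\le C$ on $\mathbb H$ by Lemma 1, and $\varphi(\omega_0)\ge c_1$ by Lemma 4.

By Lemma 1(iii), $\varphi$ is harmonic on $|\omega|\ge R$, including at infinity, where it vanishes. Its mean over the circle $|\omega|=R$ is therefore zero. By (13), the mean of its positive part is $O_P(1/r)$. The same then holds for the mean of $|\varphi|$, and the Poisson formula gives
$$\sup_{|\omega|\ge2R}|\varphi(\omega)|=O_P(1/r).$$

There is an $\varepsilon_0>0$ such that no harmonic function $f$ on $\mathbb H$ satisfies all of
$$f\le C,\qquad f(\omega_0)\ge c_1,\qquad |f|\le\varepsilon_0\ \text{ on }\mathbb H\cap\{|\omega|\ge2R\}.$$
Otherwise Harnack's inequality, applied to $C-f$, would produce a harmonic limit that vanishes on an open set but not at $\omega_0$.

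So with high probability $\varphi$ is not harmonic on $\mathbb H$, and the determinant has a zero there. By Lemma 1(ii), $T$ has an eigenvalue $z$ with $\operatorname{Re}z>1$.

Let $\ell^*T=z\ell^*$ with $\ell\neq0$. Under damping, $T$ is replaced by $I+s(T-I)$, and $\beta_t=sB_2^\top\sum_{j\le t}\alpha_j$. The number $z_s=1+s(z-1)$ has modulus greater than one, and
$$\ell^*\sum_{j\le t}\alpha_j=\frac{z_s^t-1}{z_s-1}\,\ell^*\alpha_1 .$$
Given $X$, the vector $\alpha_1$ is a nondegenerate Gaussian, so $\ell^*\alpha_1\ne0$ almost surely. Since $B_2^\top$ is injective, $\|\beta_t\|$ grows exponentially. ∎

### C.2 Proof of Theorem 2

Write $b=b(\tau_0)$. For the solution of (2), put $u=\Sigma_s^{1/2}(\zeta-U^\top\gamma^*)$ and $v=\Sigma_c^{1/2}(\beta-\beta^*)$, so that its risk is $\|u\|^2+\|v\|^2$. Define
$$v^\circ=\Sigma_c^{1/2}\big[B_2^+(B_2\beta^*+\epsilon_2)-\beta^*\big],\qquad u^\circ=Z_1^+(\epsilon_1-W_1v^\circ),$$
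$$N=\Sigma_c^{1/2}B_2^+Z_2,\qquad L=Z_1^+W_1N .$$
Then (2) becomes
$$u=u^\circ+Lu,\qquad v=v^\circ-Nu.\tag{15}$$
The matrices $N$ and $L$ have bounded norm. Moreover, $L$ is similar to $GD(0)$ through $(Z_1^\top Z_1)^{1/2}$, which has bounded condition number.

We have $\|Z_1^+\|_F^2\to\rho/(1-\rho)$. Together with (6) and concentration of Gaussian quadratic forms, this gives, up to $o_P(1)$,
$$\sigma^2+\|v^\circ\|^2=\frac{\sigma^2+b}{1-d},\qquad \|u^\circ\|^2=\frac\rho{1-\rho}\cdot\frac{\sigma^2+b}{1-d},\qquad \frac{\|N\|_F^2}r=\frac d{1-d},\qquad \frac{\|L\|_F^2}r=g.\tag{16}$$

**(a)** By (14), $\|(I-L)^{-1}\|\le C$ with high probability. Suppose first that $\rho>0$.

*Risk of one sequence.* Replace $Z_1$ by $Z_1O^\top$, where $O$ is an independent Haar matrix. This preserves the law of the data and changes the first equation of (15) to $u=O(u^\circ+Lu)$. We condition on everything except $O$.

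Set $u_0=0$ and $u_k=O(u^\circ+Lu_{k-1})$. For each fixed $k\ge1$, Lemma 5 and (16) give
$$\|u_{k+1}-u_k\|^2=g\|u_k-u_{k-1}\|^2+o_P(1).$$
Since $u-u_k=(I-OL)^{-1}(u_{k+1}-u_k)$ and $OL$ has the law of $L$,
$$\|u-u_k\|^2\le Cg^k+o_P(1).\tag{17}$$
Apply Lemma 5 to $u_k$, let $n\to\infty$, and then let $k\to\infty$. For bounded $a$ and $M$ independent of $O$, we obtain
$$a^\top u=o_P(1),\qquad u^\top Mu=\frac{\operatorname{tr}M}r\|u\|^2+o_P(1).$$
Consequently, up to $o_P(1)$,
$$\|u\|^2=\|u^\circ\|^2+g\|u\|^2,\qquad \|v\|^2=\|v^\circ\|^2+\frac d{1-d}\|u\|^2 .$$
Substituting (16) and using $1-\rho-d=\rho^*-\rho$ gives
$$\|u\|^2+\|v\|^2=\frac{\sigma^2+b}{\rho^*-\rho}-\sigma^2+o_P(1).\tag{18}$$

*The cross term.* Mark the quantities of the exchanged sequence with primes. The same substitution for $Z_1$ turns its equations into
$$u'=u^{\circ\prime}+L'O^\top u',\qquad v'=v^{\circ\prime}-N'O^\top u'.$$
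By symmetry, the partial sums of $\sum_j(L'O^\top)^ju^{\circ\prime}$ approximate $u'$ as in (17).

After truncating both series, $u'^\top u+v'^\top v-v^{\circ\prime\top}v^\circ$ is a finite signed sum of terms of the forms
$$u^{\circ\prime\top}(OL'^\top)^ju_k,\qquad v^{\circ\prime\top}Nu_k,\qquad u^{\circ\prime\top}(OL'^\top)^jON'^\top(v^\circ-Nu_k).$$
Each equals $a^\top Ox$, where $a$ is independent of $O$ and $x$ is computed by finitely many multiplications by $O$ and none by $O^\top$. By Lemma 5, each is $o_P(1)$.

The vectors $v^\circ$ and $v^{\circ\prime}$ are independent. Put $\bar v=-\Sigma_c^{1/2}(I+\tau_0\Sigma_c)^{-1}\beta^*$. By (5), $a^\top v^\circ=a^\top\bar v+o_P(1)$ for bounded $a$, since the noise contribution has variance $O(1/m)$. The same holds for $v^{\circ\prime}$. Applying these two statements in turn gives
$$u'^\top u+v'^\top v=\|\bar v\|^2+o_P(1)=b+o_P(1).\tag{19}$$

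If $\rho=0$, then (16) and the bound on $(I-L)^{-1}$ give $u,u'\to0$, so (18) and (19) hold directly. In either case, the risk of the average is half of (18) plus half of (19), which is (3).

**(b)** The determinant $\det(I-GD(0))$ is a nonzero polynomial in $G$, so (15) almost surely has a unique solution. Given $X$ and $\epsilon_2$, the vector $u=(I-L)^{-1}u^\circ$ is Gaussian. Its covariance $\Gamma$ satisfies
$$\operatorname{tr}\Gamma=\sigma^2\|(I-L)^{-1}Z_1^+\|_F^2\ge\frac{\|(I-GD(0))^{-1}\|_F^2}{Cr}.$$
This tends to infinity in probability by Lemmas 2 and 4. The conditional expectation of $e^{-\|u\|^2/2}$ is at most $\det(I+\Gamma)^{-1/2}\le(1+\operatorname{tr}\Gamma)^{-1/2}$. Hence $\|u\|\to\infty$ in probability.

**(c)** The equation for $\tau_\lambda$ is that of Definition 1 with additional positive terms, so $\tau_\lambda<\tau_0$. The vector $\gamma_1^{\mathtt{init}}$ lies in the range of $U$, has norm $O_P(1)$, and is independent of the second half.

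Put $f=V(I+\tau_\lambda\Sigma_c)^{-1}\beta^*$, so that $f^\top\Sigma f=b(\tau_\lambda)$. Applying (5) with $B=X_2^\top$ gives
$$f^\top\Sigma(\gamma_1-\gamma^*)=f^\top\Sigma(I+\tau_\lambda\Sigma)^{-1}(\gamma_1^{\mathtt{init}}-\gamma^*)+o_P(1)=-b(\tau_\lambda)+o_P(1).$$
The same holds for $\gamma_1'$, and hence for their average. Cauchy–Schwarz in the $\Sigma$ inner product finishes the proof. ∎

### C.3 Proof of Theorem 3

Let $A=X^\top U$ and $B=X^\top V$. For sample components, the ranges of $A$ and $B$ are orthogonal complements in $\mathbb R^n$.

If $B_2^\top\alpha=0$, then $(0,\alpha)=A\zeta$ for some $\zeta$. Since $A_1$ is injective, $\zeta=0$ and $\alpha=0$. Thus $K$ is positive definite.

Orthogonality also gives $A_1^\top B_1=-A_2^\top B_2$. Substituting this in (1),
$$I-T=(K+J)^{-1}PK,\qquad P=I+A_2(A_1^\top A_1)^{-1}A_2^\top\succ0 .$$
As $\lambda\to\infty$, we have $\lambda(I-T)\to PK$. The eigenvalues $\pi_j$ of $PK$ are positive, since it is a product of two positive definite matrices. The eigenvalues of $T$ are therefore $1-(\pi_j+o(1))/\lambda$, and they lie inside the unit circle for large $\lambda$.

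By (2), the limiting residual vanishes on the second half and is orthogonal to the columns of $A_1$ on the first. Hence $A^\top(y-A\zeta-B\beta)=0$. Since $A^\top B=0$, we conclude that $\zeta=A^+y$, the full-sample PCR coefficient vector. ∎
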